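# How Fast Can Asynchronous Agents Search with Region Sensing?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Region sensing lets a robot locate a target in logarithmically many measurements, and $g$ asynchronous robots take measurements $g$ times as fast. We ask whether these two gains multiply. The answer is governed by the *chain polynomial* of the team's schedule, which counts sequences of tasks in which each task knows the results of the earlier ones. This polynomial bounds what any central planner can find. It also bounds the error of a simple uncoordinated posterior-sampling rule, under Gaussian noise and arbitrary delays. In fixed dimension, when results are broadcast and a measurement of the whole field has constant signal-to-noise ratio, the two bounds match up to a constant factor in time. They determine the optimal speed-up for every distribution of task durations with finite mean. With $k$ targets, it is linear only while $g=O(k)$. Beyond that point it has order $\sqrt{gk}$ for exponential durations and $k\log(1+g/k)$ for durations bounded away from zero.

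## 1 Introduction

In active search, robots decide where to measure next in order to locate a few targets. Ghods, Banerjee and Schneider [1] study teams whose members sense rectangular regions, never wait for one another, and have no coordinator. Their analysis treats the two sources of efficiency separately. One theorem concerns a single agent that senses blocks of halving length and finishes in logarithmic time. The other concerns $g$ agents that sense single cells, and supports a $g$-fold speed-up.

What happens when both are used together? An agent that senses a cell learns something unless a teammate has chosen the same cell. An agent that bisects a region may learn nothing, because its teammates have narrowed the search while it was measuring. The number of completed tasks is then a poor measure of progress. We identify the quantity that replaces it.

### 1.1 Contributions

- We show that the number of cells a schedule can search with noiseless prefix measurements equals its number of chains (Theorem 1).
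- We propose CUTS (Cutting by Uncoordinated Thompson Sampling), which knows neither the team size, the delays, nor the pending actions. Its error bound is inversely proportional to the chain polynomial on every schedule (Theorem 2).
- We prove a converse in terms of the same polynomial, valid for planners that know the schedule in advance (Theorem 3).
- We determine the optimal search time for every duration distribution with finite mean. The constant factors do not depend on that distribution, on $g$, or on $k$ (Theorem 4). For exponential durations we also find the exact noiseless rate of CUTS (Theorem 5).

### 1.2 Related Work

Region sensing was introduced by Ma, Garnett and Schneider [2]. Near-optimal measurement counts for a single agent are known [2, 3, 4].

The closest earlier work is on noiseless binary search with regular timing. Ambainis, Bloch and Schweizer [5] solve the case of a constant delay by a Fibonacci-type recurrence. Parallel questions and delayed answers are studied further in [6], and the logarithmic speed-up of synchronous search is classical [7]. Theorem 1 is a direct extension of such recurrences to partial orders. Our main results, Theorems 2–4, handle unknown irregular schedules, noise, several targets and random durations.

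CUTS descends from probabilistic bisection [8], and our use of posterior odds as a potential follows Burnashev and Zigangirov [9]. Cutting at a posterior sample was studied empirically for one agent by Rodriguez and Ludkovski [10]. Tsiligkaridis [11] proves consistency of a decentralized asynchronous bisection scheme. We know of no earlier matching rates for arbitrary schedules.

In parallel Bayesian optimization, asynchrony helps by completing more tasks, by a factor of order $\log g$ for exponential durations [12]. In our problem its advantage is of order $\sqrt g$. Constant-factor guarantees are known for uncoordinated point search [13] and for sequential Thompson sampling with independent arms [14]. Neither covers region measurements.

**Notation.** We write $[N]=\{1,\dots,N\}$. Logarithms are natural. A *down-set* of a partial order contains all predecessors of its elements.

## 2 Problem Formulation: Region Sensing on a Schedule

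An unknown set $S$ of $k\le N$ targets lies in the grid $[N]^d$, which has $n=N^d$ cells. As in [2], the targets have a common known amplitude $\mu$, and $k$ is known. Sensing an axis-parallel box $A$ with a unit-norm action returns
$$y=\mu|S\cap A|/\sqrt{|A|}+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2),$$
with independent noise. Thus $Y=y\sqrt{|A|}/\mu$ is Gaussian with mean $|S\cap A|$ and variance $\nu_A=\sigma^2|A|/\mu^2$. Put
$$\kappa=1-\exp\left(-\mu^2/(8n\sigma^2)\right),$$
with $\kappa=1$ when $\sigma=0$.

Our bounds hold at every noise level and match when $\kappa$ is bounded below. This is close to the whole range in which logarithmic search is possible, since order $n\sigma^2/\mu^2$ measurements are always needed [4].

Let $\theta_{i,c}$ be the $i$th smallest target coordinate along axis $c$, counted with multiplicity. A search *succeeds* if it outputs all $kd$ of these numbers. They determine $S$ when $k=1$ or $d=1$. Otherwise they leave at most $k^d$ cells to check, at a cost that does not grow with $N$ for fixed $\kappa$.

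**Multi agent setting.** A *schedule* is a finite partial order $(D,\prec)$ of tasks, independent of the targets, the noise and the agents' random choices. The relation $\ell\prec j$ means that measurement $\ell$ is known when box $j$ is chosen. It is transitive because agents forward what they know, as in Lamport's causal order [15]. Write $D_j=\{\ell:\ell\prec j\}$. The final estimate uses all measurements.

In a *broadcast schedule*, the setting of [1], task $j$ starts at time $s_j\ge0$ and ends at $t_j>s_j$, and $\ell\prec j$ exactly when $t_\ell\le s_j$. Tasks cannot be aborted.

A *planner* chooses box $j$ from the measurements in $D_j$, the entire schedule, and shared randomness. On a broadcast schedule it can therefore also compute all pending boxes.

## 3 What a Schedule Can Resolve

A *chain* is a totally ordered set of tasks, possibly empty. The chain polynomial is
$$P_D(x)=\sum_{\text{chains }C\subseteq D}x^{|C|}.$$
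For a broadcast schedule, it is the independence polynomial of the graph joining tasks that overlap in time. One agent performing $R$ tasks gives $(1+x)^R$, and $R$ synchronous rounds of $g$ agents give $(1+gx)^R$. If the $g$ agents never communicate, it is $1+g((1+x)^R-1)$.

Classifying chains by their top element, and splitting a chain into two subchains, give respectively
$$P_D(x)=1+x\sum_{j\in D}P_{D_j}(x),\qquad P_D(x+x')\le P_D(x)P_D(x')\quad(x,x'\ge0).\tag{1}$$

The simplest case has an exact answer, proved in Appendix A.

**Theorem 1.** *Let $k=d=1$ and $\sigma=0$.*

*(a) A planner restricted to prefixes $[U]$ can always succeed if and only if $N\le P_D(1)$.*

*(b) With arbitrary intervals, a deterministic planner sees at most $P_D(2)$ different transcripts as the target varies.*

**The failure mode of deterministic bisection.** Suppose that, on a broadcast schedule, every agent cuts the current interval at its midpoint. A task then shrinks the interval exactly when no other task has done so since it started. The useful tasks are those selected by the earliest-finish rule, so they form a longest chain. Midpoint bisection therefore resolves $2^{\deg P_D}$ cells. On synchronous rounds this is $2^R$ instead of $(1+g)^R$. This quantifies the duplication that [1] observes for information-greedy agents.

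## 4 The Proposed Algorithm: CUTS

For an axis $c$ and a cut $U\in[N]$, the *slab* $(c,U)$ consists of the cells whose $c$th coordinate is at most $U$. Given some slab measurements, define
$$w_{i,c}(v)=\exp\Bigg(\sum_{\text{measured slabs }A=(c,U),\ U\ge v}\frac{Y-i+1/2}{2\nu_A}\Bigg),\qquad v\in[N].\tag{2}$$
For one target, this is proportional to the square root of the likelihood of coordinate $v$. When $\sigma=0$, let $w_{i,c}$ instead indicate the values not yet excluded, using the fact that $Y\ge i$ exactly when $\theta_{i,c}\le U$.

> **Algorithm 1: CUTS.** Whenever an agent is free:
> 1. Choose $(i,c)\in[k]\times[d]$ uniformly.
> 2. Sample $v$ with probability proportional to $w_{i,c}(v)$, computed from the available measurements.
> 3. Choose $U\in\{v-1,v\}$ uniformly, replacing $0$ by $N$.
> 4. Sense the slab $(c,U)$ and share the result.
>
> Estimate each $\theta_{i,c}$ by a maximizer of $w_{i,c}$.

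### 4.1 Theoretical Bounds for Every Schedule

The next two theorems bound CUTS and an arbitrary planner by the same polynomial. Their proofs are in Appendices B and C.

**Theorem 2.** *For every schedule $D$ and every target set,*
$$\Pr(\text{CUTS fails})\le\frac{kd\,(N-1)}{P_D\big(\kappa/(4kd)\big)}.$$

**Theorem 3.** *Let $b=\lfloor N/k\rfloor$ and $I_i=\{(i-1)b+1,\dots,ib\}$. Place target $i$ uniformly in $I_i^d$, independently for $i\in[k]$. At any noise level, every planner succeeds with probability at most*

*(a) $P_D(2)/b$ on any schedule;*

*(b) $\frac13+P_D(1/k)^7/b$ on a broadcast schedule.*

To compare the bounds, consider $r$ *consecutive copies* of $D$, in which every task of one copy precedes every task of the next. Their chain polynomial is $P_D^r$.

**Corollary 1.** *Suppose that $D$ is a broadcast schedule and $k\le N^{1/3}$, or that $D$ is arbitrary and $k=1$. If some planner succeeds on $D$ with probability at least $2/3$ for every $S$, then CUTS fails on $21\lceil4d/\kappa\rceil$ consecutive copies of $D$ with probability at most $216\,dN^{-2/3}$.*

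*Proof.* Put $x=\kappa/(4kd)$ and $q=\lceil4d/\kappa\rceil$. In both cases, Theorem 3 and (1) give $P_D(x)^{7q}\ge b/3$. Theorem 2 bounds the failure probability by $27kdN/b^3$, and $b\ge N/(2k)$. ∎

### 4.2 Theoretical Bounds for Random Durations

Now let $g$ agents start at time zero and broadcast their results. Durations are independent copies of $\tau>0$, with distribution function $F$ and finite mean $m$. For $\gamma>0$, let $\alpha(\gamma)$ be the unique positive solution of
$$m\alpha=\gamma\,\mathbb E e^{-\alpha\tau}.\tag{3}$$
Appendix D shows that this root controls the search time.

**Theorem 4.** *Fix $g,k,d,F,\kappa$ and let $N\to\infty$.*

*(a) A planner that succeeds by time $T$ with probability at least $2/3$ for every $S$ must have*
$$T\ge\left(\frac17-o(1)\right)\frac{\log N}{\alpha(g/k)}.$$
*This holds even if it knows each agent's successive durations in advance and may keep agents waiting.*

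*(b) CUTS, which never waits, succeeds with probability $1-o(1)$ for every $S$ by time*
$$\left(\frac{32d}{\kappa}+o(1)\right)\frac{\log N}{\alpha(g/k)}.$$

For $\gamma\le1$, Jensen's inequality in (3) gives $\gamma/e\le m\alpha(\gamma)\le\gamma$. The optimal speed-up over one agent is therefore
$$\Theta\big(km\,\alpha(g/k)\big),$$
with constants depending only on $d$ and $\kappa$. It is linear for $g\le k$. For each fixed $F$ it is $o(g)$ as $g/k\to\infty$, since $\mathbb Ee^{-\alpha\tau}\to0$.

For $g\ge k$, equation (3) gives the following orders, with constants that may also depend on the shape of $F$.

| Durations | Optimal speed-up |
|---|---|
| Exponential, half-normal, or uniform on $[0,2m]$ | $\sqrt{gk}$ |
| $F(u)=\Theta(u^p)$ near zero, $p>0$ | $k(g/k)^{1/(1+p)}$ |
| Bounded away from zero | $k\log(1+g/k)$ |

**Remark 1.** Take one target and exponential durations. By Theorem 3, a synchronous team needs $\Omega(\log N/\log(1+g))$ rounds. Each round lasts $mH_g$ on average, where $H_g$ is the $g$th harmonic number. Even a centrally planned synchronous team thus gains only a constant factor, whereas uncoordinated asynchronous agents gain $\Theta(\sqrt g)$.

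## 5 Numerical Results

One case can be evaluated without simulation. Let a single target be uniform on $[0,1]$, with no noise. The continuous form of CUTS cuts at a uniform point of the *bracket*, the interval of positions not yet excluded. Define Ramanujan's function
$$Q(g)=\sum_{j=1}^g q_j,\qquad q_j=\prod_{i=1}^{j-1}\left(1-\frac ig\right),$$
which satisfies $Q(g)\sim\sqrt{\pi g/2}$ [17]. The following is proved in Appendix E.

**Theorem 5.** *With exponential durations of mean one, the bracket length $L_T$ at time $T$ satisfies*
$$\lim_{T\to\infty}\frac{\mathbb E[-\log L_T]}{T}=\frac{g}{1+Q(g)}.$$

The speed-up is therefore $2g/(1+Q(g))\sim\sqrt{8g/\pi}$. For comparison, a synchronous round of $g$ uniform cuts multiplies the bracket length by a $\mathrm{Beta}(2,g)$ variable. This gives speed-up $2(H_{g+1}-1)/H_g$.

| Agents $g$ | 1 | 2 | 4 | 8 | 64 |
|---|---|---|---|---|---|
| Asynchronous speed-up | 1 | 1.60 | 2.49 | 3.77 | 11.96 |
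| Synchronous speed-up | 1 | 1.11 | 1.23 | 1.35 | 1.58 |

## 6 Conclusions

The gains from region sensing and parallelism multiply until there are about as many agents as targets. Beyond that point, progress depends on how tasks overlap, and the chain polynomial measures this dependence. In the regime studied here, central planning improves the search time by only a constant factor.

We have not determined the best constants, or whether the factor $d$ in Theorem 4 is necessary. The bounds also do not match as $\kappa\to0$, where small boxes become preferable to slabs.

# Appendix

## A Proof for Theorem 1

Fix a deterministic planner. For a down-set $E$, let $M(E)$ be the number of transcripts of $E$ as the target varies.

Suppose that positions $v$ and $v+1$ give different transcripts, and take a minimal task $j$ on which they differ. They give the same transcript of $D_j$, so task $j$ senses the same interval for both. That interval has an endpoint between them. Each transcript of $D_j$ accounts for at most two such gaps, so
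$$M(E)\le1+2\sum_{j\in E}M(D_j).$$
Induction and (1) give (b). For prefixes the factor $2$ becomes $1$, which proves necessity in (a).

For sufficiency, first let the target range over $(0,1)$. Positions with a given prefix transcript form an interval, which we call a class. Process the tasks in an order extending $\prec$. For each task $j$ and each class of $D_j$, choose a cut in the interior of that class, distinct from all previous cuts.

Each chosen cut separates the positions immediately on its two sides, and every boundary between classes is such a cut. Hence $M(E)=1+\sum_{j\in E}M(D_j)$, so $M(D)=P_D(1)$. Placing the $N$ cells in distinct classes gives the required planner. ∎

## B Proof for Theorem 2

Fix $(i,c)$, and write $\theta=\theta_{i,c}$ and $x=\kappa/(4kd)$. For a down-set $E$, let $\mathcal F_E$ be generated by its boxes and measurements. Using the weights computed from $E$, set
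$$r_E(v)=\frac{w_{i,c}(v)}{w_{i,c}(\theta)},\qquad R_E=\sum_{v\ne\theta}r_E(v),\qquad\phi(E)=\mathbb ER_E.$$
An incorrect estimate forces $R_D\ge1$. By Markov's inequality and a union bound, it suffices to prove
$$\phi(E)\le(N-1)/P_E(x).\tag{4}$$
We use induction on $|E|$, with equality for $E=\varnothing$. Let $j$ be maximal in $E$, and put $E'=E\setminus\{j\}$ and $B=D_j\subseteq E'$.

**One measurement.** The ratio at $v$ changes only if the slab is on axis $c$ and its cut separates $v$ from $\theta$. If $\theta\le U<v$, then $Y$ has mean at least $i$, and the ratio is multiplied by $\exp(-(Y-i+\frac12)/(2\nu_A))$. This multiplier has mean at most
$$\exp\left(-\frac1{4\nu_A}+\frac1{8\nu_A}\right)\le1-\kappa.$$
If $v\le U<\theta$, then $Y$ has mean at most $i-1$, the exponent has the opposite sign, and the same bound holds. Without noise the multiplier is zero.

No task of $E'$ sees task $j$. Given $\mathcal F_{E'}$, the probability that box $j$ separates $v$ from $\theta$ is therefore an $\mathcal F_B$-measurable number $\pi_B(v)$, and
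$$\mathbb E[r_E(v)\mid\mathcal F_{E'}]\le r_{E'}(v)\big(1-\kappa\pi_B(v)\big).\tag{5}$$
The same inequality applies whenever a maximal task is added to a down-set. Adding the tasks of $E'\setminus B$ one at a time gives
$$\bar r(v):=\mathbb E[r_{E'}(v)\mid\mathcal F_B]\le r_B(v).\tag{6}$$

**The value of a stale cut.** Suppose that the agent chooses $(i,c)$. Its cut separates $v$ from $\theta$ with probability one if the sampled position is strictly between them, and with probability one half if that position is $v$ or $\theta$. With (6), this yields
$$\pi_B(v)\ge\frac{1+\bar r(v)+2\sum_{l\text{ strictly between }\theta\text{ and }v}\bar r(l)}{2kd\,(1+R_B)}.$$
Let $\bar R_-$ and $\bar R_+$ be the sums of $\bar r$ on the two sides of $\theta$, and let $\bar R=\bar R_-+\bar R_+$. Multiplying by $\bar r(v)$ and summing completes a square on each side. By (5),
$$\mathbb E[R_{E'}-R_E\mid\mathcal F_B]\ge\frac{\kappa(\bar R+\bar R_-^2+\bar R_+^2)}{2kd\,(1+R_B)}\ge x\,\frac{2\bar R+\bar R^2}{1+R_B}\ge x\,\frac{\bar R^2}{R_B}.$$
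The last step uses $\bar R\le R_B$, with the convention $0/0=0$.

**The recurrence.** We may assume $\phi(E)>0$, so that $\phi(E')$ and $\phi(B)$ are also positive. By Cauchy–Schwarz, $\mathbb E[\bar R^2/R_B]\ge\phi(E')^2/\phi(B)$. Therefore
$$\phi(E)\le\phi(E')\left(1-x\frac{\phi(E')}{\phi(B)}\right).$$
Using $1/(1-u)\ge1+u$ for $u<1$, and then the induction hypothesis,
$$\frac1{\phi(E)}\ge\frac1{\phi(E')}+\frac x{\phi(B)}\ge\frac{P_{E'}(x)+xP_B(x)}{N-1}=\frac{P_E(x)}{N-1}.$$
This proves (4). ∎

## C Proof for Theorem 3

A planner given exact counts can simulate the noise with its shared randomness. After conditioning on that randomness, we may assume that it is deterministic and noiseless.

For (a), fix all target coordinates but one. As a function of the remaining coordinate, each box count is a constant plus the indicator of an interval, possibly empty. The proof of Theorem 1(b) gives at most $P_D(2)$ transcripts. Each leads to a correct output for at most one of the $b$ values.

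For (b) we prove a weighted form of Kraft's inequality. It allows start times to depend on earlier answers, which Theorem 4 will need.

**Lemma 1.** *Use the prior of Theorem 3. Consider a deterministic noiseless planner with broadcast results that completes finitely many tasks by time $T$. Let $z$ be nondecreasing with $z(0)=0$. Suppose that on every run the completed tasks satisfy*
$$\sum_j e^{-(z(t_j)-z(s_j))}\le W.$$
*Then the success probability is at most $\frac13+e^{z(T)+6W/k}/b$.*

*Proof.* Ignore tasks that end after $T$. Let $f_j^{i,c}$ count the faces of box $j$ that are normal to axis $c$ and separate two consecutive values of $I_i$. A box has $2d$ faces, so $\sum_{i,c}f_j^{i,c}\le2d$. Hence, for some $(i,c)$, the cost
$$C=\sum_j f_j^{i,c}\,e^{-(z(t_j)-z(s_j))}$$
has mean at most $2W/k$. In particular, $\Pr(C>6W/k)\le1/3$.

Fix all coordinates except $\theta_{i,c}$. We claim that the possible final transcripts $h$ satisfy
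$$\sum_h e^{-C(h)}\le e^{z(T)}.\tag{7}$$
Given (7), at most $e^{z(T)+6W/k}$ transcripts have cost at most $6W/k$. Each is correct for at most one value of $\theta_{i,c}$, so the lemma follows.

To prove (7), consider a history at time $t$, and let $X\subseteq I_i$ be the nonempty set of values consistent with it. A *segment* is a maximal set of consecutive integers in $X$. A face of a pending box is *live* if it is normal to axis $c$ and separates two consecutive integers that both lie in $X$. Define
$$V=(\text{number of segments})\,e^{-z(t)}+\sum_{\text{pending }j}(\text{number of live faces of }j)\,e^{-z(t_j)}.$$
Process simultaneous events one at a time, with completions first.

- When time passes, $V$ does not increase.
- When task $j$ starts, $V$ increases by at most $f_j^{i,c}e^{-z(t_j)}$. Since $V\ge e^{-z(s_j)}$ beforehand, it grows by a factor of at most $\exp(f_j^{i,c}e^{-(z(t_j)-z(s_j))})$. Charge the task's cost at this moment.
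- When task $j$ ends, its answer partitions $X$. The total number of segments grows by at most the number of live faces of $j$, whose terms leave the sum. Every other live face stays live in at most one part. The values of $V$ over the parts therefore sum to at most its previous value.

Thus the sum over histories of $V\exp(-\text{cost charged so far})$ never increases. It starts at $1$, and every final history has $V\ge e^{-z(T)}$. This proves (7). ∎

Now let $D(t)$ be the set of tasks completed by time $t$, and take $z(t)=\log P_{D(t)}(1/k)$. Number the tasks in order of completion, and put $p_j=P_{\{1,\dots,j\}}(1/k)$, with $p_0=1$. Then $p_j-p_{j-1}=e^{z(s_j)}/k$ and $e^{z(t_j)}\ge p_j$. Hence
$$\sum_je^{-(z(t_j)-z(s_j))}\le k\sum_j\frac{p_j-p_{j-1}}{p_j}\le k\log P_D(1/k).$$
Lemma 1, with $T$ the last completion time, gives (b). ∎

## D Proof for Theorem 4

### Lower bound

Put $\alpha=\alpha(g/k)$. Condition on all durations and on the planner's randomness, and apply Lemma 1 with $z(t)=\alpha t$.

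Waiting can only delay an agent's tasks. We may therefore take $W=\sum e^{-\alpha\tau_j}$, summed over the tasks that would finish by time $T$ without waiting. By the strong law of large numbers and (3),
$$W/T\longrightarrow g\,\mathbb Ee^{-\alpha\tau}/m=k\alpha\quad\text{almost surely}.$$
For $T=(1-\varepsilon)\log N/(7\alpha)$, the bound of Lemma 1 tends almost surely to $1/3$. By bounded convergence, the success probability is at most $1/3+o(1)$. This proves (a).

### Upper bound

We must show that a random schedule has many chains. Short tasks can arrive in bursts, and the next lemma shows that only their mean number is needed.

**Lemma 2.** *Let $X_1,\dots,X_g\ge0$ be independent and integrable, and let $Z=\log\big(1+\sum_a(e^{X_a}-1)\big)$. Then $\mathbb EZ\ge\frac12\log\big(1+2\sum_a\mathbb EX_a\big)$.*

*Proof.* Define $Z_a$ by omitting term $a$. Since $\log(1+s)$ is concave and vanishes at zero, $\sum_a(Z-Z_a)\le Z$. Concavity also gives
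$$Z-Z_a=\log\big(1-e^{-Z_a}+e^{-Z_a}e^{X_a}\big)\ge e^{-Z_a}X_a.$$
Put $\zeta=\mathbb EZ$. Independence, Jensen's inequality and $Z_a\le Z$ give $\zeta\ge e^{-\zeta}\sum_a\mathbb EX_a$. Finally, $\zeta e^\zeta\le(e^{2\zeta}-1)/2$. ∎

**Lemma 3.** *If agents never wait, then for fixed $x\in(0,1]$ and $\varepsilon>0$,*
$$\Pr\big(\log P_{D(T)}(x)\ge(1-\varepsilon)\,\alpha(xg)\,T/8\big)\to1\qquad(T\to\infty).$$

*Proof.* Put $\gamma=xg$ and
$$\Lambda=\sup_{u>0}\frac1u\log\left(1+\frac{\gamma uF(u)}m\right)\in(0,\gamma/m].$$
For all $u>0$ we have $\gamma F(u)/m\le(e^{\Lambda u}-1)/u\le\Lambda e^{\Lambda u}$. Therefore
$$\frac\gamma m\,\mathbb Ee^{-2\Lambda\tau}=\int_0^\infty2\Lambda e^{-2\Lambda u}\,\frac{\gamma F(u)}m\,du\le2\Lambda,$$
so $\alpha(\gamma)\le2\Lambda$. It suffices to establish every growth rate below $\Lambda/4$.

Fix $u$ nearly attaining the supremum. If $F$ is arithmetic, choose a multiple of its span. This loses nothing, because $F$ is constant between multiples and $\log(1+Cu)/u$ is nonincreasing in $u$.

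For $w=0,1,\dots$, put $T_w=2uw$. Let $K_{a,w}$ count the tasks of agent $a$ that start in $[T_w,T_w+u)$ and last at most $u$. Counted tasks are comparable if they belong to different windows or to the same agent. Hence
$$\log P_{D(T)}(x)\ge\sum_{w:\,T_{w+1}\le T}Z_w,\qquad Z_w=\log\Big(1+\sum_a\big((1+x)^{K_{a,w}}-1\big)\Big).\tag{8}$$

Blackwell's renewal theorem [16] states that the expected number of renewals in $[t,t+u)$ tends to $u/m$ as $t\to\infty$, provided in the arithmetic case that $u$ is a multiple of the span. Given $\delta\in(0,1)$, choose $L$ such that this expectation is at least $(1-\delta)u/m$ for $t\ge L$, and such that
$$(g/m)\,\mathbb E[(2u+\tau)\mathbf 1_{\tau>L}]<\delta.$$
Discard the finitely many windows with $T_w<2L$. Call $w$ *good* if every task started by time $T_w-2L$ ends by time $T_w-L$. A task spoils at most $(1+\tau/(2u))\mathbf 1_{\tau>L}$ windows. By the strong law, the fraction of bad windows is almost surely eventually below $\delta$.

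Let $\mathcal G_t$ be generated by the full durations of all tasks started by time $t$. Given $\mathcal G_{T_w-2L}$, the agents restart as independent renewal processes when their current tasks end. On a good window, each $K_{a,w}$ thus has conditional mean at least $(1-\delta)uF(u)/m$. Apply Lemma 2 with $X_a=K_{a,w}\log(1+x)\ge xK_{a,w}/2$ to obtain
$$\mathbb E[Z_w\mid\mathcal G_{T_w-2L}]\ge\tfrac12\log\big(1+(1-\delta)\gamma uF(u)/m\big).\tag{9}$$

The variables $Z_w$ have uniformly bounded second moments. Indeed, $Z_w\le\sum_aK_{a,w}$, and each $K_{a,w}$ is stochastically dominated by the number of starts of one agent in $[0,u]$, which has all moments.

Also, $Z_w$ is $\mathcal G_{T_w+u}$-measurable. The differences $Z_w-\mathbb E[Z_w\mid\mathcal G_{T_w-2L}]$ are therefore uncorrelated whenever $|T_w-T_{w'}|\ge2L+u$. Their sum has variance $O(T)$, so it is $o(T)$ in probability.

Combining (8) and (9), we get in probability
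$$\frac{\log P_{D(T)}(x)}T\ge\frac{1-\delta}{4u}\log\left(1+(1-\delta)\frac{\gamma uF(u)}m\right)-o(1).$$
The main term can be made arbitrarily close to $\Lambda/4$. ∎

Take $x=\kappa/(4kd)$ and $T=(8+\varepsilon)\log N/\alpha(xg)$. By Lemma 3, there is $\delta>0$ such that $P_{D(T)}(x)\ge N^{1+\delta}$ with probability tending to one. Theorem 2, applied conditionally on the schedule, shows that CUTS succeeds with probability $1-o(1)$.

Finally, $\alpha$ is increasing, so (3) shows that $\alpha(\gamma)/\gamma$ is decreasing. Thus $\alpha(xg)\ge\frac{\kappa}{4d}\alpha(g/k)$, which proves (b). ∎

## E Proof for Theorem 5

Call a pending cut *live* if it lies inside the bracket, and let $J_t\in[g]$ count the live cuts. Condition on the completed tasks and on which pending cuts have been live at each moment. The target and the live cuts are then independent and uniform in the bracket. This holds initially, and is preserved both by restricting to a subinterval and by drawing a new cut.

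Suppose that $J_t=j$. A cut that is not live returns at rate $g-j$, and the state becomes $j+1$. A live cut returns at rate $j$. The retained fraction $s$ of the bracket then has density $2s$, so $\mathbb E[-\log s]=1/2$. Each other live cut survives with probability $s$, and one new cut is drawn. The next state is therefore $l\in[j]$ with probability
$$\int_0^12s\binom{j-1}{l-1}s^{l-1}(1-s)^{j-l}\,ds=\frac{2l}{j(j+1)}.$$

Thus $J_t$ is an irreducible finite Markov chain, and the required limit is half its stationary mean. Balancing the flow between $\{1,\dots,j\}$ and its complement characterizes the stationary law $\pi$:
$$(g-j)\pi_j=\sum_{l>j}l\,\pi_l\,\frac{j(j+1)}{l(l+1)}.$$
With $q_{g+1}=0$, we have $lq_l=g(q_l-q_{l+1})$. Hence $\sum_{l>j}lq_l=(g-j)q_j$, and the solution is $\pi_j\propto j(j+1)q_j$. Summation by parts with the same identity gives
$$\sum_jj(j+1)q_j=g\,(1+Q(g)),\qquad\sum_jj^2(j+1)q_j=2g\sum_jjq_j=2g^2.$$
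The stationary mean is $2g/(1+Q(g))$, which proves the theorem. ∎
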